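# Minimax Rates in Functional Linear Regression with Nonignorable Missing Responses and an Unknown Tilting Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical outcomes that are to be predicted from curves or images are often missing for reasons related to their own values. We study the model of Li, Xie, Feng, Ibrahim and Zhu (2018), which combines a functional linear regression with $N(0,\sigma^2)$ errors and a logistic propensity score. The logit of the score is $\phi Y$ plus an unknown function of all covariates. We construct estimating equations that nearly eliminate this function. Assume polynomial decay of the eigenvalues and slope coefficients, moment and noncollinearity conditions on the covariates, and at most linear growth of the unknown function. Assume also that $\sigma$ and $|\phi|$ are bounded away from zero and infinity, and that the exponents and bounds in these conditions are known. Up to powers of $\log n$, our estimates then attain the complete-data rates for a sample of size
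$$N=n\exp\{-2(\log\log n)^2/(\phi\sigma)^2\}.$$
They need no instrument, validation sample or smoothness of the propensity in the covariates. The value of $\phi$ may be unknown, and its sign is needed only for the intercept. For independent principal component scores, a minimax lower bound shows that the constant 2 is sharp, even when $\phi$ and $\sigma$ are known and the unknown function is Lipschitz.

**Keywords:** Estimating equation; exponential tilting; functional data; incidental parameters; minimax rate; nonignorable missing data.

## 1. Introduction

Curves and images recorded at baseline are routinely used to predict later clinical scores, most often through the functional linear model. Its theory for complete data is well developed. If the covariance eigenvalues decay like $j^{-\alpha}$ and the slope coefficients like $j^{-b}$, the optimal squared error for the slope is $n^{-(2b-1)/(\alpha+2b)}$, under the conditions of Hall and Horowitz (2007).

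Responses that are missing not at random make the problem harder. Kim and Yu (2011) introduced an exponential tilting model whose tilting parameter is known or is estimated from a validation sample. Shao and Wang (2016) used an instrument instead. With an instrument and vector covariates, Zhao and Ma (2022) and Shetty et al. (2021) avoided estimating the nonparametric part of the mechanism. For normal outcomes, Miao et al. (2016) proved identifiability results without an instrument. Rates have been obtained for normal regression with vector covariates under other mechanisms. Ma et al. (2024) gave logarithmic bounds under partly arbitrary missingness, and Song (2026) found the minimax rate under weak parametric probit selection.

The closest work is Li et al. (2018), who proposed the exponential tilting functional linear regression model (ETFLR). They assume that the tilting parameter is known. Their Theorem 1 concerns an estimate that uses unknown conditional expectations. Its optimized squared error bound is $n^{-(2b-a-2)/(4a+2b+1)}$, where $a$ is their eigenvalue index. Their Theorem 2 concerns a feasible kernel estimate. Its bound contains a small ball probability and is at best logarithmic (Remark 2 below). We know of no later improvement of these bounds for ETFLR, and of no lower bound that accounts for the missingness.

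This paper determines the cost of nonignorable missingness in ETFLR. Under Assumptions (C.1)–(C.5), which include a nonzero tilting parameter, we obtain squared errors $n^{-(2b-1)/(\alpha+2b)+o(1)}$ for the slope and $n^{-1+o(1)}$ for the vector coefficient. The tilting parameter need not be known, except that its sign is needed for the intercept. For independent principal component scores we also find the exact leading term in the loss of sample size. This loss exceeds every power of $\log n$, so uniform root-$n$ estimation is impossible.

Several ingredients have precedents. Moment conditions that remove incidental parameters, exactly or approximately, are the subject of functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). Our initial estimate follows the testing approach of Yatracos (1985) and Birgé (2006), and it is followed by a classical one-step correction. The lower bound combines a randomized nuisance function, as in Robins and Ritov (1997), with moment matching and polynomial approximation, as in Lepski et al. (1999). The new elements are an explicit difference operator for the logistic mechanism, a stability inequality that allows an unknown tilting parameter, and the matching calculation of the price of this operator.

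Section 2 describes the model and the estimates. Section 3 states the results. All proofs are in the Supplementary Material that follows it.

## 2. Functional Linear Regression for Missing Responses

### 2.1 Model Setup

Let $X=(Z,W)$, where $Z$ takes values in a separable Hilbert space $\mathbb H$, such as $L^2[0,1]$, and $W\in\mathbb R^p$ has first coordinate 1. We observe $n$ independent copies of $(X,\delta,\delta Y)$, where
$$Y=\langle\theta_0,Z\rangle+\beta_0^TW+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_0^2)\text{ independent of }X,\tag{2.1}$$
$$\Pr(\delta=1\mid X,Y)=\Lambda\{G(X)+\phi_0Y\},\qquad \Lambda(t)=(1+e^{-t})^{-1}.\tag{2.2}$$
The quantities $\theta_0,\beta_0,\sigma_0,\phi_0,G$ and the law of $X$ are unknown. Let $\Gamma=E(Z\otimes Z)$ have positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with eigenfunctions $v_j$. The scores are $\xi_j=\lambda_j^{-1/2}\langle Z,v_j\rangle$.

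Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density. The identity
$$\varphi_\sigma(y-\mu)\Lambda(g+\phi y)=e^{g+\phi\mu+\phi^2\sigma^2/2}\,\varphi_\sigma(y-\mu-\phi\sigma^2)\Lambda(-g-\phi y)\tag{2.3}$$
shows that the sign of $\phi_0$ can be confounded with the intercept (Miao et al., 2016). We therefore take as our target
$$\gamma_0=(\theta_0,\beta_0^*,\sigma_0,|\phi_0|),\qquad \beta_0^*=\beta_0+\min(\phi_0,0)\sigma_0^2e_1,$$
where $e_j$ is the $j$th coordinate vector. For $\gamma=(\theta,\beta,\sigma,\phi)\in\mathbb H\times\mathbb R^{p+2}$, put
$$\eta_\gamma=\eta_\gamma(X)=(\langle\theta,Z\rangle+\beta^TW,\ \sigma,\ \phi)^T.$$
This vector is linear in $\gamma$.

The construction uses the constants $\alpha,b,C_0$ of Section 3, and three large constants $R,B,u_0$ specified in Section S.1. Let $I=1\{\|X\|\le R\}$ and $\mathcal E=[-B,B]\times[1/C_0,C_0]^2$. Let $\mathcal Q$ be the set of positive measures on $[-B,B]$ with total mass in $[1/B,B]$. For $\eta=(\mu,\sigma,\phi)^T\in\mathcal E$ and $Q\in\mathcal Q$, define
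$$\Lambda_Q(t)=\int\Lambda(g+t)\,Q(dg),\qquad f_{\eta,Q}(y)=\varphi_\sigma(y-\mu)\Lambda_Q(\phi y).$$
When $I=1$, (2.1)–(2.3) give
$$\Pr(\delta=1,\,Y\in dy\mid X)=f_{\eta_{\gamma_0},Q_X}(y)\,dy,\tag{2.4}$$
where $Q_X\in\mathcal Q$ is a multiple of a point mass.

### 2.2 Estimation Method

#### 2.2.1 Estimating Equations

For large $t$, $\Lambda_Q(t)$ is a power series in $e^{-t}$. We use an operator that annihilates its leading terms. Let $m=\lceil6\log n\rceil$, and define
$$\mathcal LF(u)=\sum_{i=1}^m\omega_iF(u+t_i),\qquad t_i=2\log\frac mi,\qquad \omega_i=2(-1)^{i-1}i^2\binom{2m}{m+i}\Big/\binom{2m}{m}.$$
Fix a $C^1$ function $\chi:\mathbb R\to\mathbb R^3$, supported on $[u_0,u_0+1]$, such that $\int\chi(u)(1,u,e^{-u})\,du$ is the $3\times3$ identity matrix. It exists because $1,u,e^{-u}$ are linearly independent. Set
$$w(t)=\sum_i\omega_i\chi(t-t_i),\qquad \tau=-\frac{\sum_i\omega_it_i^2}{2\sum_i\omega_it_i},$$
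$$S_\eta=\begin{pmatrix}(\phi\sigma^2)^{-1}&-2(\phi\mu+\tau)(\phi^2\sigma^3)^{-1}&0\\0&2(\phi^2\sigma^3)^{-1}&0\\0&0&-\phi^{-1}\end{pmatrix}.$$
Our estimating function is
$$\psi_\eta(y)=\phi\,S_\eta^Tw(\phi y)/\varphi_\sigma(y-\mu).$$
To estimate its Jacobian, we use the $3\times3$ matrix $H_\eta(y)$ with columns
$$\psi_\eta(y)\frac{y-\mu}{\sigma^2},\qquad \psi_\eta(y)\frac{(y-\mu)^2-\sigma^2}{\sigma^3},\qquad -S_\eta^T\frac{w(\phi y)+\phi y\,w'(\phi y)}{\varphi_\sigma(y-\mu)}.$$
Neither function involves $G$.

#### 2.2.2 Initial Estimate

Split the sample into four parts of size $\lfloor n/4\rfloor$, with empirical means $\mathbb P_1,\dots,\mathbb P_4$. Let $(\hat\lambda_j,\hat v_j)$ be the ordered eigenpairs of $\hat\Gamma=\mathbb P_1(Z\otimes Z)$, and let $\hat P_k$ project onto the span of $\hat v_1,\dots,\hat v_k$. Put
$$K=\lceil n^{1/(\alpha+2b-1)}\rceil,\qquad \mathbb S=\hat P_K\mathbb H\times\mathbb R^{p+2}.$$
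Let $\mathcal G$ be a $1/n$-net of, and contained in,
$$\{\gamma\in\mathbb S:\ \|\theta\|,\|\beta\|\le2C_0^3,\ \ \sigma,\phi\in[1/C_0,C_0]\},$$
with $\log|\mathcal G|=O(K\log n)$.

The sets $\mathcal F_\eta=\{f_{\eta,Q}:Q\in\mathcal Q\}$ are convex subsets of $L^1(\mathbb R)$. By the Hahn–Banach theorem, for each pair $\eta,\eta'$ there is a Borel function $\Upsilon$ with $|\Upsilon|\le1$ and
$$\inf_{f\in\mathcal F_{\eta'}}\int\Upsilon f-\sup_{f\in\mathcal F_\eta}\int\Upsilon f\ \ge\ \operatorname{dist}_{L^1}(\mathcal F_\eta,\mathcal F_{\eta'}).\tag{2.5}$$
Define $\Phi_{\eta,\eta'}=\delta\Upsilon(Y)-\sup_{f\in\mathcal F_\eta}\int\Upsilon f$. To ensure measurability, we make this choice on a finite $1/n$-net of $\mathcal E$ and extend it by rounding $\eta$ and $\eta'$ to that net. The initial estimate is
$$\tilde\gamma=(\tilde\theta,\tilde\beta,\tilde\sigma,\tilde\phi)\in\arg\min_{\gamma\in\mathcal G}\ \max_{\gamma'\in\mathcal G}\ \mathbb P_2\big(I\,\Phi_{\eta_\gamma,\eta_{\gamma'}}\big).$$

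#### 2.2.3 Final Estimate and Selection of the Smoothing Parameter

Write $\tilde\eta=\eta_{\tilde\gamma}(X)$. For $d,d'\in\mathbb S$, define
$$\hat A(d,d')=\mathbb P_3\{I\delta\,\eta_d^TH_{\tilde\eta}(Y)\eta_{d'}\},\qquad \hat U(d)=\mathbb P_4\{I\delta\,\eta_d^T\psi_{\tilde\eta}(Y)\}.$$
Let $\check\gamma=(\check\theta,\hat\beta,\hat\sigma,\hat\phi)\in\mathbb S$ solve the linear equations
$$\hat A(d,\check\gamma-\tilde\gamma)=\hat U(d)\quad\text{for all }d\in\mathbb S,\tag{2.6}$$
with $\check\gamma=\tilde\gamma$ if the system is singular. Finally, set
$$\hat\theta=\hat P_{\hat k}\check\theta,\qquad \hat k=\lceil\tilde N^{1/(\alpha+2b)}\rceil,\qquad \tilde N=n\exp\{-2(\log\log n)^2/(\tilde\phi\tilde\sigma)^2\}.$$

## 3. Theoretical Results

Throughout, we write
$$\ell=\log\log n,\qquad N=n\exp\{-2\ell^2/(\phi_0\sigma_0)^2\}.$$
The following conditions involve known constants $\alpha>1$, $b>1$ and $C_0>1$.

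**(C.1)** $E(Z)=0$ and $C_0^{-1}j^{-\alpha}\le\lambda_j\le C_0j^{-\alpha}$ for all $j$.

**(C.2)** $\theta_0=\sum_j\theta_{0j}v_j$ with $|\theta_{0j}|\le C_0j^{-b}$, and $\|\beta_0\|\le C_0$.

**(C.3)** $E\langle Z,u\rangle^4\le C_0\langle\Gamma u,u\rangle^2$ for all $u\in\mathbb H$, and $E\|W\|^4\le C_0$. The smallest eigenvalue of $\mathcal J=E(WW^T)-\sum_jE(W\xi_j)E(W\xi_j)^T$ is at least $1/C_0$.

**(C.4)** $G$ is measurable and $|G(x)|\le C_0(1+\|x\|)$.

**(C.5)** $\sigma_0$ and $|\phi_0|$ belong to $[1/C_0,C_0]$.

**Remark 1.** Theorem 2 of Li et al. (2018) requires a known $\phi_0$, bounded covariates, independent scores, a Lipschitz $G$, a small ball condition and $b>1+a/2$. Our upper bound needs none of these, and it needs no eigenvalue gaps. On the other hand, we use a known bound $C_0$, and (C.5) excludes the ignorable case $\phi_0=0$. Normality of $\varepsilon$, which is part of their model, is essential to our argument.

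**Theorem 1.** *Under (2.1), (2.2) and (C.1)–(C.5), there is a constant $C$ such that, uniformly over the models satisfying these conditions,*
$$\|\hat\theta-\theta_0\|^2=O_p\big\{(\log n)^C\,N^{-(2b-1)/(\alpha+2b)}\big\},\tag{3.1}$$
$$\|\Gamma^{1/2}(\hat\theta-\theta_0)\|^2=O_p\big\{(\log n)^C\,N^{-(\alpha+2b-1)/(\alpha+2b)}\big\},\tag{3.2}$$
$$\|\hat\beta-\beta_0^*\|^2+(\hat\sigma-\sigma_0)^2+(\hat\phi-|\phi_0|)^2=O_p\big\{(\log n)^C\,N^{-1}\big\}.\tag{3.3}$$

The vectors $\beta_0^*$ and $\beta_0$ agree except possibly in the intercept, and they agree entirely if $\phi_0>0$. If $\phi_0$ is known to be negative, then $\hat\beta+\hat\phi\hat\sigma^2e_1$ estimates $\beta_0$ at the rate (3.3).

**Remark 2.** For eigenvalues of order $j^{-\alpha}$, the eigenvalue condition of Li et al. (2018) implies $\alpha\le a+1$. Since $N=n^{1-o(1)}$, the exponent in (3.1) is at least $(2b-1)/(a+2b+1)$. This always exceeds their exponent $(2b-a-2)/(4a+2b+1)$. For example, take $a=2$ and $b=3$. Their Theorem 1 gives squared errors $n^{-2/15}$ for $\theta_0$ and $n^{-1/3}$ for $\beta_0$. Ours are at most $n^{-5/9+o(1)}$ and $n^{-1+o(1)}$.

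The bound for their feasible estimate also contains $h+\{n\varrho(h)\}^{-1/2}$, where $h$ is the bandwidth and $\varrho(h)$ is a lower bound for the small ball probabilities. For an independent copy $Z'$, the event $\|Z-Z'\|\le h$ forces $|\xi_j-\xi_j'|\le1$ whenever $\lambda_j\ge h^2$. With independent scores, (S.13) below then gives $\varrho(h)\le\exp(-ch^{-2/\alpha})$ for small $h$. That bound is therefore never smaller than a multiple of $(\log n)^{-\alpha/2}$.

We next show that the replacement of $n$ by $N$ is unavoidable.

**Theorem 2.** *Fix any law of $X$ satisfying (C.1) and (C.3) whose scores $\xi_j$ are independent, and fix $\sigma_0,\phi_0$ satisfying (C.5). Suppose that all of these are known. Let $\mathcal P$ consist of the models (2.1)–(2.2) satisfying (C.2) in which $|G|\le1$ and $G$ is 1-Lipschitz. There is a constant $C$ such that, with $\rho_n=e^{-C\ell\log\ell}$, each of the following tends to 1:*
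$$\inf_{\bar\theta}\sup_{\mathcal P}\Pr\big\{\|\bar\theta-\theta_0\|^2\ge\rho_nN^{-(2b-1)/(\alpha+2b)}\big\},$$
$$\inf_{\bar\theta}\sup_{\mathcal P}\Pr\big\{\|\Gamma^{1/2}(\bar\theta-\theta_0)\|^2\ge\rho_nN^{-(\alpha+2b-1)/(\alpha+2b)}\big\},$$
$$\inf_{\bar\beta_j}\sup_{\mathcal P}\Pr\big\{(\bar\beta_j-\beta_{0j})^2\ge\rho_nN^{-1}\big\},\qquad j=1,\dots,p.$$
*The infima are over all estimates.*

Both $(\log n)^C$ and $1/\rho_n$ are $e^{o(\ell^2)}$, so the two theorems give the following.

**Corollary 1.** *In the setting of Theorem 2, the minimax rates in probability for the three losses are $n_*^{-(2b-1)/(\alpha+2b)}$, $n_*^{-(\alpha+2b-1)/(\alpha+2b)}$ and $n_*^{-1}$, where*
$$n_*=n\exp\Big\{-\frac{2+o(1)}{(\phi_0\sigma_0)^2}(\log\log n)^2\Big\}.$$
*In particular, no estimate attains the rates with $n_*=n$ uniformly over $\mathcal P$, even up to a power of $\log n$.*

**Remark 3.** The constant 2 has a simple interpretation. Removing $G$ to polynomial accuracy requires cancelling about $\log n$ terms of the logistic series. This uses responses as far out as $|\phi_0Y|\approx2\log\log n$, where the normal density is about $\exp\{-2\ell^2/(\phi_0\sigma_0)^2\}$.

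Our results are asymptotic and concern what is statistically attainable. The initial estimate is an exhaustive search, and we make no claim about computational cost or finite-sample performance.

## Supplementary Material: Proofs

### S.1 Conventions

The constants $c,C>0$ depend only on $(\alpha,b,p,C_0)$ and the fixed choices in Section 2, and may change from line to line. We take $n$ large. Note that $\log m=\ell+O(1)$ and $e^{C\ell^2}=n^{o(1)}$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^3$, and put $\|\gamma\|_X^2=E|\eta_\gamma(X)|^2$.

The vector $W-\sum_jE(W\xi_j)\xi_j$ is orthogonal in $L^2$ to every score and has second moment matrix $\mathcal J$. Hence $E(\langle\theta,Z\rangle+\beta^TW)^2\ge\beta^T\mathcal J\beta$. The triangle inequality and (C.3) now give
$$\|\gamma\|_X\asymp\|\Gamma^{1/2}\theta\|+\|\beta\|+|\sigma|+|\phi|,\qquad E|\eta_\gamma|^4\le C_1\|\gamma\|_X^4.\tag{S.1}$$
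Using Markov's inequality, choose $R$ so that $\Pr(\|X\|>R)\le1/(4C_1)$ for all admissible laws. Then
$$E(I|\eta_\gamma|^2)\ge\tfrac12\|\gamma\|_X^2,\qquad E(I|\eta_\gamma|)\ge c\|\gamma\|_X.\tag{S.2}$$
The first bound follows from Cauchy–Schwarz. The second follows from the first and $E(I|\eta_\gamma|^2)\le\{E(I|\eta_\gamma|)\}^{2/3}(E|\eta_\gamma|^4)^{1/3}$.

Choose $B\ge4C_0^3R$ so large that $Q_X\in\mathcal Q$ whenever $I=1$. This is possible by (2.3) and (C.4). Put $A_0=3e^B$. Choose $u_0>0$ so that, for all $u\ge u_0$ and $\rho\in[C_0^{-2},1]$,
$$A_0e^{-\rho u}\le e^{-1},\qquad \sum_{j\ge2}j(A_0e^{-\rho u})^j\le\tfrac12e^{-B}(1-e^{-\rho})^2e^{-\rho u}.\tag{S.3}$$

The first and second $\eta$-derivatives of $f_{\eta,Q}$ are bounded in $L^1$, uniformly on $\mathcal E\times\mathcal Q$. In particular,
$$\|f_{\eta,Q}-f_{\eta',Q}\|_1\le C|\eta-\eta'|.\tag{S.4}$$

### S.2 The Difference Operator

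Define
$$\kappa(z)=\sum_i\omega_ie^{-zt_i},\qquad \mathcal R(x)=\prod_{i=1}^m(1+x/i^2)^{-1},\qquad M(z)=\int_0^\infty(x/m^2)^z\,\mathcal R(x)\,dx.$$
Then $\mathcal L[e^{-zt}](u)=\kappa(z)e^{-zu}$. Also $\sum_i|\omega_i|\le2m^3$ and $0\le t_i\le2\log m$.

**Lemma 1.** *For $-1<z<m-1$, we have $\kappa(z)=-\pi^{-1}\sin(\pi z)M(z)$. For $0\le z\le1$, we have $M(z)\ge cm^{-2z}$. For $0\le z\le z'\le m/2$,*
$$M(z')\le M(z)+Cn^{-2},\qquad M(z)\le Cm^{-2\min(z,2)},\qquad |M'(z)|\le Cm^{-2\min(z,2)}\log m.$$

*Proof.* The residue of $\mathcal R$ at $-i^2$ is
$$i^2\prod_{j\ne i}(1-i^2/j^2)^{-1}=\frac{2(-1)^{i-1}i^2\,(m!)^2}{(m-i)!\,(m+i)!}=\omega_i.$$
Thus $\mathcal R(x)=\sum_i\omega_i/(x+i^2)$. For $-1<z<0$, we have $\int_0^\infty x^z(x+i^2)^{-1}dx=-\pi i^{2z}/\sin(\pi z)$. This proves the identity on $(-1,0)$. It extends by analyticity to $-1<\operatorname{Re}z<m-1$.

Since $\mathcal R(x)\le(1+x/m^2)^{-m}$, for $0\le z\le m/2$ the range $x>m^2$ contributes to $M(z)$ and to $M'(z)$ at most
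$$m^2\int_1^\infty(1+y)^{1-m/2}dy=O(m2^{-m/2})=O(n^{-2}).$$
On $x\le m^2$, the factor $(x/m^2)^z$ is nonincreasing in $z$, and $e^{-2x}\le\mathcal R(x)\le C(1+x)^{-4}$. These facts give all the stated bounds. ∎

Differentiating $\mathcal L[e^{-zt}](u)=\kappa(z)e^{-zu}$ in $z$ shows that, for integers $0\le j\le m/2$,
$$\begin{gathered}\mathcal L[e^{-jt}]=0,\qquad \mathcal L[te^{-jt}](u)=(-1)^jM(j)e^{-ju},\\ \mathcal L[t^2e^{-jt}](u)=2(-1)^j\{uM(j)-M'(j)\}e^{-ju}.\end{gathered}\tag{S.5}$$
In particular, $\tau=M'(0)/M(0)=O(\log m)$.

**Lemma 2.** *Let $J(\eta,Q)=\int H_\eta f_{\eta,Q}$. Uniformly in $\eta,\eta'\in\mathcal E$ and $Q\in\mathcal Q$:*

*(a) $|\psi_\eta(y)|+\|H_\eta(y)\|\le e^{C\ell^2}$ for all $y$, and $\int|\psi_\eta|^2f_{\eta,Q}\le m^C\exp\{2\ell^2/(\phi\sigma)^2\}$;*

*(b) $\|J(\eta,Q)\|\le m$, and $d^TJ(\eta,Q)d\ge m^{-3}|d|^2$ for all $d\in\mathbb R^3$;*

*(c) $\big|\int\psi_\eta f_{\eta',Q}-J(\eta,Q)(\eta'-\eta)\big|\le e^{C\ell^2}|\eta'-\eta|^2+n^{-1}$.*

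*Proof.* We have $\|S_\eta\|+\|S_\eta^{-1}\|\le C\log m$ and $|w|+|w'|\le Cm^3$. On the support of $w(\phi y)$, we have $|\phi y-\phi\mu|\le2\ell+C$, and so
$$1/\varphi_\sigma(y-\mu)\le m^C\exp\{2\ell^2/(\phi\sigma)^2\}.$$
Together with $f_{\eta,Q}\le B\varphi_\sigma(\cdot-\mu)$, this proves (a).

We claim that
$$J(\eta,Q)=\int\psi_\eta\,(\partial_\eta f_{\eta,Q})^T.\tag{S.6}$$
For the first two columns this is the definition of $H_\eta$. For the third, $\int\psi_\eta\,\partial_\phi f_{\eta,Q}=S_\eta^T\int yw(\phi y)\,\partial_y\{\Lambda_Q(\phi y)\}\,dy$, and integration by parts gives the claim.

For $t\ge u_0$,
$$\Lambda_Q(t)=\sum_{j\ge0}(-1)^jq_je^{-jt},\qquad q_j=\int e^{-jg}Q(dg).$$
Here $c\le q_0,q_1\le C$, and $q_je^{-jt}\le Be^{-j}$ by (S.3). In each expression below, the terms with $j>m/2$ therefore contribute $O(m^Ce^{-m/2})=O(n^{-2})$. By (S.5) and Lemma 1, uniformly in $u\in[u_0,u_0+1]$,
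$$\begin{aligned}\mathcal L[\Lambda_Q](u)&=O(n^{-2}),\\ \mathcal L[t\Lambda_Q](u)&=q_0M(0)+O(m^{-2}),\\ \mathcal L[(t^2/2+\tau t)\Lambda_Q](u)&=q_0M(0)u+O(m^{-2}\log m),\\ \mathcal L[-t\Lambda_Q'](u)&=q_1M(1)e^{-u}+O(m^{-4}).\end{aligned}\tag{S.7}$$
Since $\int wF=\int\chi\,\mathcal LF$, the first line gives $|\int\psi_\eta f_{\eta,Q}|\le n^{-1}$. Taylor's formula, (a) and (S.6) now prove (c).

For (b), put $r=S_\eta d$ and $t=\phi y$. Direct differentiation gives
$$d^T\partial_\eta f_{\eta,Q}(y)=\varphi_\sigma(y-\mu)\big[\{r_0+r_1t+r_2(t^2/2+\tau t)\}\Lambda_Q(t)-r_3t\Lambda_Q'(t)\big],$$
where $r_0=O(|d|)$ does not depend on $y$. By (S.6), (S.7) and the choice of $\chi$, we have $J(\eta,Q)=S_\eta^TJ_0S_\eta$, where
$$J_0=\operatorname{diag}\{q_0M(0),\,q_0M(0),\,q_1M(1)\}+J_1.$$
The first two columns of $J_1$ are $O(m^{-2}\log m)$, and its third column is $O(m^{-4})$. Therefore
$$r^TJ_0r\ge c(r_1^2+r_2^2)+cm^{-2}r_3^2-Cm^{-2}(\log m)(|r_1|+|r_2|)|r_3|\ge c'm^{-2}|r|^2,$$
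by Young's inequality. Also $\|J_0\|\le C$. The bounds on $S_\eta$ and $S_\eta^{-1}$ give (b). ∎

The next lemma shows that the observed law determines $\eta$ stably, even when the tilting parameters differ.

**Lemma 3.** *For all $\eta,\eta'\in\mathcal E$ and $Q,Q'\in\mathcal Q$,*
$$|\eta-\eta'|\le e^{C\ell^2}\big(\|f_{\eta,Q}-f_{\eta',Q'}\|_1+n^{-2}\big).$$

*Proof.* By symmetry, assume that $\rho=\phi'/\phi\in[C_0^{-2},1]$. Put
$$D(t)=\log f_{\eta',Q'}(t/\phi)-\log f_{\eta,Q}(t/\phi).$$
For $t\in[u_0,u_0+3+2\log m]$, both functions inside the logarithms are at least $e^{-C\ell^2}$. Hence
$$\epsilon:=n^{-2}+\int_{u_0}^{u_0+3}|\mathcal LD|\le e^{C\ell^2}\big(\|f_{\eta,Q}-f_{\eta',Q'}\|_1+n^{-2}\big).\tag{S.8}$$

For complex $|x|\le1/A_0$, the function $q_0^{-1}\int(1+e^{-g}x)^{-1}Q(dg)$ is analytic and lies within $1/2$ of 1. Cauchy's estimate for its logarithm gives
$$\log\Lambda_Q(t)=\log q_0+\sum_{j\ge1}a_je^{-jt},\qquad |a_j|\le A_0^j,\qquad |a_1|=q_1/q_0\ge e^{-B},$$
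whenever $A_0e^{-t}<1$. The same holds for $Q'$, with coefficients $a_j'$. Thus, for $t\ge u_0$,
$$D(t)=c_0+c_1t+c_2t^2+\sum_{j\ge1}a_j'e^{-j\rho t}-\sum_{j\ge1}a_je^{-jt},$$
where $c_1=(\mu'/\sigma'^2-\mu/\sigma^2)/\phi$ and $c_2=(\sigma^{-2}-\sigma'^{-2})/(2\phi^2)$. By (S.3) and (S.5), for $u\ge u_0$,
$$\mathcal LD(u)=M(0)\{c_1+2c_2(u-\tau)\}+\sum_{1\le j\le m/2}a_j'\kappa(j\rho)e^{-j\rho u}+O(n^{-2}).\tag{S.9}$$
Lemma 1 and $|\sin(j\pi\rho)|\le j|\sin(\pi\rho)|$ give
$$|\kappa(j\rho)|\le j|\kappa(\rho)|+Cn^{-2},\qquad 1\le j\le m/2.$$

Take the second difference of (S.9) with unit step. This removes the affine term and multiplies the $j$th summand by $(1-e^{-j\rho})^2$. By (S.3), the first summand dominates the others, up to $O(n^{-2})$. So, for $u\in[u_0,u_0+1]$,
$$|\mathcal LD(u)-2\mathcal LD(u+1)+\mathcal LD(u+2)|\ge c|\kappa(\rho)|-Cn^{-2}.$$
Integration gives $|\kappa(\rho)|\le C\epsilon$.

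The sum in (S.9) is therefore $O(\epsilon)$, so the affine term has $L^1[u_0,u_0+1]$ norm $O(\epsilon)$. It follows that $|c_2|\le C\epsilon$ and $|c_1|\le C\epsilon\log m$. Lemma 1 also gives $|\kappa(\rho)|\ge cm^{-2}(1-\rho)$. Hence
$$|\eta-\eta'|\le C(|c_1|+|c_2|+1-\rho)\le Cm^2\epsilon,$$
and (S.8) completes the proof. ∎

### S.3 Principal Components and the Initial Estimate

Lemma 4 is a relative perturbation bound of a familiar kind; compare Reiß and Wahl (2020).

**Lemma 4.** *On an event $\Omega$ with probability tending to one, the following hold for all $j,k\le K$:*

*(a) $\lambda_j/2\le\hat\lambda_j\le3\lambda_j/2$;*

*(b) $\frac25\langle\hat\Gamma u,u\rangle\le\langle\Gamma u,u\rangle\le2\langle\hat\Gamma u,u\rangle$ if $\hat P_Ku=u$;*

*(c) $\langle\Gamma u,u\rangle\le3\lambda_k\|u\|^2$ if $\hat P_ku=0$.*

*Moreover, $\|\theta_0-\hat P_k\theta_0\|^2=O_p(k^{1-2b}+k/n)$ for every deterministic $k\le K$.*

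*Proof.* Put $\Delta=\hat\Gamma-\Gamma$ and $\Gamma_k=\Gamma+\lambda_k\mathrm{Id}$. By (C.1) and (C.3),
$$E\langle\Delta v_j,v_l\rangle^2\le C\lambda_j\lambda_l/n,\qquad \sum_l\lambda_l/(\lambda_l+\lambda_k)\le Ck.$$
So the expected squared Hilbert–Schmidt norm of $\Gamma_K^{-1/2}\Delta\Gamma_K^{-1/2}$ is at most $CK^2/n$. This tends to zero because $\alpha+2b-1>2$. Let $\Omega$ be the event that this norm is at most $1/4$. On $\Omega$,
$$\tfrac34\Gamma-\tfrac14\lambda_K\mathrm{Id}\ \preceq\ \hat\Gamma\ \preceq\ \tfrac54\Gamma+\tfrac14\lambda_K\mathrm{Id}.$$
The min–max principle gives (a). For (b), use $\lambda_K\|u\|^2\le2\langle\hat\Gamma u,u\rangle$ in the last display. For (c), use $\langle\hat\Gamma u,u\rangle\le\frac32\lambda_k\|u\|^2$.

Let $P^\perp=\mathrm{Id}-\hat P_k$. By (c), $\|P^\perp\Gamma_k^{1/2}\|\le2\lambda_k^{1/2}$ on $\Omega$. Suppose that $\lambda_j\ge3\lambda_k$. Then $\hat\Gamma\preceq(\lambda_j/2)\mathrm{Id}$ on the range of $P^\perp$, and $(\lambda_j-\hat\Gamma)P^\perp v_j=-P^\perp\Delta v_j$. Hence
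$$\|P^\perp v_j\|\le4\lambda_k^{1/2}\lambda_j^{-1}\|\Gamma_k^{-1/2}\Delta v_j\|.$$
Since $E\|\Gamma_k^{-1/2}\Delta v_j\|^2\le C\lambda_jk/n$, we get $E(1_\Omega\|P^\perp v_j\|)\le C(k/n)^{1/2}$. As $\sum_j|\theta_{0j}|\le C$, these indices contribute $O_p\{(k/n)^{1/2}\}$ to $\|P^\perp\theta_0\|$. All other indices satisfy $j\ge ck$, and the corresponding part of $\theta_0$ has norm at most $Ck^{1/2-b}$. ∎

Let $\gamma_K=(\hat P_K\theta_0,\beta_0^*,\sigma_0,|\phi_0|)\in\mathbb S$. Lemma 4 and the choice of $K$ give
$$\|\gamma_K-\gamma_0\|_X^2=O_p(K^{1-\alpha-2b}+K^{1-\alpha}/n)=O_p(1/n).\tag{S.10}$$

**Lemma 5.** $\|\tilde\gamma-\gamma_0\|_X=O_p\{e^{C\ell^2}(K/n)^{1/2}\}$.

*Proof.* Condition on the first part of the sample. Let $\gamma^\circ\in\mathcal G$ be within $1/n$ of $\gamma_K$. By (S.10), $\epsilon:=\|\gamma^\circ-\gamma_0\|_X+1/n=O_p(n^{-1/2})$.

Put $\Psi(\gamma,\gamma')=E(I\Phi_{\eta_\gamma,\eta_{\gamma'}})$. By (2.4), (2.5), (S.4) and Lemma 3, every $\gamma\in\mathcal G$ satisfies
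$$\Psi(\gamma^\circ,\gamma)\le C\epsilon,\qquad \Psi(\gamma,\gamma^\circ)\ge e^{-C\ell^2}E(I|\eta_{\gamma-\gamma^\circ}|)-C\epsilon.$$
The rounding errors are included in $C\epsilon$.

Let $\epsilon'$ be the largest deviation between $\Psi$ and its empirical version over $\mathcal G^2$. Since $|\Phi|\le1+B$, Hoeffding's inequality and a union bound give $\epsilon'=O_p\{(K\log n/n)^{1/2}\}$. The definition of $\tilde\gamma$ implies $\Psi(\tilde\gamma,\gamma^\circ)\le C\epsilon+2\epsilon'$. Combine this with the lower bound above and (S.2). ∎

### S.4 Proof of Theorem 1

Condition on the first two parts of the sample, and work on $\Omega$. By (S.1) and Lemma 4, $\|\cdot\|_X$ is a Euclidean norm on $\mathbb S$. Denote the dual norm of a linear form on $\mathbb S$ by $\|\cdot\|_*$. Put
$$r=\|\tilde\gamma-\gamma_0\|_X+(K/n)^{1/2}.$$
Since $K\le n^{1/2-c}$, Lemma 5 implies that, for every fixed $C$,
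$$e^{C\ell^2}r^2=o_p(n^{-1/2}),\qquad e^{C\ell^2}rK^{1/2}=o_p(1),\qquad \tilde N/N=1+o_p(1).\tag{S.11}$$

*Step 1: the Jacobian.* For $d,d'\in\mathbb H\times\mathbb R^{p+2}$, let $A(d,d')=E\{I\eta_d^TJ(\tilde\eta,Q_X)\eta_{d'}\}$. Lemma 2(b) and (S.2) give
$$|A(d,d')|\le m\|d\|_X\|d'\|_X,\qquad A(d,d)\ge\tfrac12m^{-3}\|d\|_X^2.$$
For $d,d'\in\mathbb S$, Lemma 2(a), (S.4), Hölder's inequality and (S.1) give
$$|E\hat A(d,d')-A(d,d')|\le e^{C\ell^2}r\|d\|_X\|d'\|_X,\qquad \operatorname{Var}\hat A(d,d')\le e^{C\ell^2}n^{-1}\|d\|_X^2\|d'\|_X^2.$$
The bias is thus bounded in dual norm. Summing the variances over an orthonormal basis of vectors $d$, we obtain
$$E\|(\hat A-A)(\cdot,d')\|_*^2\le e^{C\ell^2}r^2\|d'\|_X^2.\tag{S.12}$$
Summing also over a basis of vectors $d'$ shows that $\hat A-A$ has operator norm $O_p(e^{C\ell^2}rK^{1/2})=o_p(m^{-3})$ on $\mathbb S$. So, with probability tending to one, $\hat A(d,d)\ge\frac14m^{-3}\|d\|_X^2$ on $\mathbb S$, and (2.6) has a unique solution.

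*Step 2: expansion.* By (2.6),
$$\hat A(d,\check\gamma-\gamma_K)=(\hat U-E\hat U)(d)+\mathrm{Rem}(d),$$
where
$$\mathrm{Rem}(d)=\{E\hat U(d)-A(d,\gamma_0-\tilde\gamma)\}+A(d,\gamma_0-\gamma_K)-(\hat A-A)(d,\gamma_K-\tilde\gamma).$$
The first term has dual norm at most $e^{C\ell^2}r^2$, by Lemma 2(c) and (S.1). The second has dual norm $O_p(mn^{-1/2})$, by (S.10). The third has dual norm $O_p(e^{C\ell^2}r^2)$, by (S.10) and (S.12). Hence $\|\mathrm{Rem}\|_*\le m^2n^{-1/2}$ with probability tending to one.

By Lemma 2(a), (S.4), (S.1) and (S.11), with probability tending to one,
$$\operatorname{Var}\hat U(d)\le\frac Cn\Big[m^Ce^{2\ell^2/(\tilde\phi\tilde\sigma)^2}+e^{C\ell^2}r\Big]\|d\|_X^2\le\frac{m^C}{N}\|d\|_X^2\quad\text{for all }d\in\mathbb S.$$

Let $F$ be a linear form on $\mathbb S$, and let $d_F\in\mathbb S$ solve $\hat A(d_F,\cdot)=F$. Then $\|d_F\|_X\le4m^3\|F\|_*$, and $d_F$ does not depend on the fourth part of the sample. Evaluate the expansion at $d_F$. On an event that is determined by the first three parts and has probability tending to one, we obtain, for all $F$,
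$$E\{F(\check\gamma-\gamma_K)^2\mid\text{first three parts}\}\le m^CN^{-1}\|F\|_*^2.$$

*Step 3: the rates.* By (S.1), the coordinates of $(\beta,\sigma,\phi)$ are linear forms with bounded dual norm. This proves (3.3).

For $j\le K$, the form $F_j(\gamma)=\langle\theta,\hat v_j\rangle$ satisfies $\hat\lambda_jF_j(\gamma)^2\le\langle\hat\Gamma\theta,\theta\rangle\le C\|\gamma\|_X^2$ on $\mathbb S$, by Lemma 4(b). Thus $\|F_j\|_*^2\le C/\hat\lambda_j\le Cj^\alpha$.

Let $k=\lceil N^{1/(\alpha+2b)}/2\rceil$. By (S.11), $k\le\hat k\le\min(3k,K)$ with probability tending to one. In that case,
$$\|\hat\theta-\theta_0\|^2\le\sum_{j\le\hat k}F_j(\check\gamma-\gamma_K)^2+\|\theta_0-\hat P_k\theta_0\|^2=O_p\Big(\frac{m^Ck^{\alpha+1}}N+k^{1-2b}\Big).$$
Similarly, by Lemma 4(b) and (c),
$$\|\Gamma^{1/2}(\hat\theta-\theta_0)\|^2\le C\sum_{j\le\hat k}\hat\lambda_jF_j(\check\gamma-\gamma_K)^2+C\lambda_k\|\theta_0-\hat P_k\theta_0\|^2=O_p\Big(\frac{m^Ck}N+k^{1-\alpha-2b}\Big).$$
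These are (3.1) and (3.2). Every bound used is uniform over (C.1)–(C.5). ∎

### S.5 Two Lemmas for the Lower Bound

We first hide a small shift of the mean by changing the distribution of a random intercept in the propensity score. We then realize these intercepts as values of a Lipschitz function. Put
$$s=|\phi_0|\sigma_0,\qquad h=e^{-\ell^3},\qquad \bar m=\lfloor\ell^{-4}\log n\rfloor,\qquad \bar K=n^{2/\ell}.$$
For $\nu\in\mathbb R$, let $\bar\nu$ be the nearest point to $\nu$ in $[-1/(2\bar K),1/(2\bar K)]$.

We use two classical facts about a polynomial of degree at most $j$ that is bounded by 1 on $[0,1]$ (DeVore and Lorentz, 1993, Chapter 4). Its derivative is bounded there by $2j^2$, which is Markov's inequality. Its coefficients are bounded by $C^j$, which follows from Bernstein's growth inequality and Cauchy's estimate.

**Lemma 6.** *There are a constant $C_2$ and a polynomial $\zeta$, with $\int_0^1\zeta=0$ and $\sup_{[0,1]}|\zeta|\le\bar K$, for which the following holds. Let $U$ have density $1+\bar\nu\zeta$ on $[0,1]$, let $T\sim N(\nu,s^2)$ be independent of $U$, and let*
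$$\Pr(\delta=1\mid U,T)=\Lambda\{T-\log(1-hU)\}.$$
*Then the law $P_\nu$ of $(\delta,\delta T)$ satisfies, for all $\nu\in\mathbb R$,*
$$\mathrm{KL}(P_\nu,P_0)\le\epsilon_n\nu^2+C\bar K^4\nu^4,\qquad \epsilon_n=\exp(-2\ell^2/s^2+C_2\ell\log\ell).$$

*Proof. Step 1: approximating the logit.* Let $r=\lceil\ell^3\rceil$ and $d=\lfloor\bar m/r\rfloor$. The Jackson-type formula
$$F(\sin^2\vartheta)=\{\sin(d\vartheta)/(d\sin\vartheta)\}^{2r}$$
defines a polynomial $F$ of degree at most $\bar m$. It satisfies $F(0)=1$ and
$$0\le F(x)\le\bar F(x):=\min\{1,(d^2x)^{-r}\}\quad\text{on }[0,1].$$
Define polynomials of degree at most $\bar m$ by
$$\Pi_1(x)=-\int_x^1\frac{1-F(y)}y\,dy,\qquad \Pi(x)=\Pi_1(1-x)-\Pi_1(x)+\Pi_1(0)F(x).$$
Then $\Pi(0)=0$. Markov's inequality gives $|\Pi_1|\le2\bar m^2$ and $|\Pi|\le6\bar m^2$ on $[0,1]$. Moreover,
$$0\le\Pi_1(x)-\log x\le\bar F(x)\log(1/x).$$

Write $x=\Lambda(-t)$, so that $t=\log(1-x)-\log x$ and $\min(x,1-x)\ge e^{-|t|}/2$. Let $t_*=\log\{d^2/(2e)\}=2\ell-O(\log\ell)$. For $|t|\le t_*$, both $\bar F(x)$ and $\bar F(1-x)$ are at most $e^{-r}$, so $|t-\Pi(x)|\le C\bar m^2e^{-r}$. Using the normal tail bound for $|t|>t_*$, we obtain
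$$\int\{t-\Pi(x)\}^2\varphi_s(t)\,dt\le C\bar m^4\{e^{-2r}+e^{-t_*^2/(2s^2)}\}\le\exp(-2\ell^2/s^2+C\ell\log\ell).$$

*Step 2: matching moments.* Write $\Pi(x)=\sum_jp_jx^j$. Then $p_0=0$, $|p_j|\le C^{\bar m}$, and $p_j=0$ for $j>\bar m$. Let $\zeta$ be the polynomial of degree at most $2\bar m$ with
$$\int_0^1u^j\zeta(u)\,du=-p_jh^{-j}/s^2,\qquad 0\le j\le2\bar m.$$
In terms of the shifted Legendre polynomials $L_j$, we have $\zeta=\sum_{j\le2\bar m}(2j+1)(\int_0^1\zeta L_j)L_j$. Each $L_j$ is bounded by 1 on $[0,1]$, and so has coefficients at most $C^j$. Hence $\sup|\zeta|\le(C/h)^{\bar m}\le\bar K$.

Now $\Lambda\{t-\log(1-hu)\}=\Lambda(t)/(1-xhu)$. Expanding the geometric series gives
$$\int_0^1\frac{\zeta(u)\,du}{1-xhu}=-\frac{\Pi(x)}{s^2}+O\{(Ch)^{\bar m}\},\qquad \int_0^1\frac{du}{1-xhu}=1+O(h).$$
Thus $\Pr(\delta=1\mid T=t)=\pi_0(t)\{1+\bar\nu\varpi(t)\}$, where $\pi_0$ is the response probability at $\nu=0$ and
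$$\varpi(t)=-\Pi(x)/s^2+O(\bar m^2h)\quad\text{uniformly in }t.$$

*Step 3: the divergence.* Suppose first that $\nu=\bar\nu$. On $\{\delta=1\}$, the likelihood ratio $dP_\nu/dP_0$ equals
$$e^{\nu t/s^2-\nu^2/(2s^2)}\{1+\nu\varpi(t)\}=1+\nu\{t/s^2+\varpi(t)\}+O(\bar m^2\nu^2e^{C|t|}).$$
By Steps 1 and 2, for large enough $C_2$, the set $\{\delta=1\}$ contributes to the chi-squared divergence an amount
$$\chi_1\le\epsilon_n\nu^2/5+C\bar m^4\nu^4.$$
Cauchy–Schwarz gives $\{P_\nu(\delta=0)-P_0(\delta=0)\}^2\le\chi_1$. Also $P_0(\delta=0)=1/2+O(h)\ge1/4$. So the chi-squared divergence, which dominates the Kullback–Leibler divergence, is at most $5\chi_1$.

If instead $|\nu|>1/(2\bar K)$, the data processing inequality applied to $(U,T)$ gives
$$\mathrm{KL}(P_\nu,P_0)\le\log(3/2)+\nu^2/(2s^2)\le C\bar K^4\nu^4.\qquad∎$$

**Lemma 7.** *In the setting of Theorem 2, there is a random function $V:\mathbb H\to[0,1]$, independent of the covariates, whose realizations are $(\log n)^C$-Lipschitz and which has the following property. On an event determined by $Z_1,\dots,Z_n$ with probability at least $1-1/n$, the variables $V(Z_1),\dots,V(Z_n)$ are independent and uniform on $[0,1]$, conditionally on the covariates.*

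*Proof.* For an independent copy $\xi_j'$, we have $E(\xi_j-\xi_j')^2=2$ and $E(\xi_j-\xi_j')^4\le16C_0$. The Paley–Zygmund inequality gives
$$\Pr(|\xi_j-\xi_j'|\le1)\le1-c.\tag{S.13}$$
Take $D=\lceil C\log n\rceil$ with $(1-c)^D\le n^{-3}$, and let $\xi(z)\in\mathbb R^D$ collect the first $D$ scores of $z$. By independence of the scores, with probability at least $1-1/n$ the points $\xi(Z_i)$ have pairwise supremum distances greater than 1.

We use the standard shifted-grid device (see, e.g., Chan, 1998). Consider the $D+1$ grids of open unit cubes with vertices in $\{\mathbb Z+l/(D+1)\}^D$, $l=0,\dots,D$. For each cube $\mathcal C$ of these grids, put
$$b_{\mathcal C}(\xi)=\min\{1,\ 2(D+1)\operatorname{dist}_\infty(\xi,\mathcal C^c)\}.$$
A real number is at distance less than $1/\{2(D+1)\}$ from $\mathbb Z+l/(D+1)$ for at most one $l$. There are $D$ coordinates and $D+1$ grids, so every $\xi$ has a cube with $b_{\mathcal C}(\xi)=1$.

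Take independent uniform variables $U_{\mathcal C}$ on $[0,1]$, and set
$$V(z)=2\operatorname{dist}\Big(\sum_{\mathcal C}U_{\mathcal C}\,b_{\mathcal C}(\xi(z)),\ \mathbb Z\Big).$$
The cubes within each grid are disjoint, so $V$ has Lipschitz constant at most $4(D+1)^2\lambda_D^{-1/2}\le(\log n)^C$.

On the separation event, no cube contains two sample points, so the $n$ sums involve disjoint sets of variables. Each sum contains a uniform variable with coefficient 1, and is therefore uniform modulo 1. ∎

### S.6 Proof of Theorem 2

Consider parameters $(\theta,\beta)$ satisfying (C.2) with $\|\theta\|+\|\beta\|\le n^{-c}$, for a fixed $c>0$. For $x=(z,x_W)$, put $\nu(x)=\phi_0(\langle\theta,z\rangle+\beta^Tx_W)$.

Let $q(\nu,\cdot)$ be the quantile function of the density $1+\bar\nu\zeta$. This density is at least $1/2$. Hence $q$ is 2-Lipschitz in its second argument and $2\bar K$-Lipschitz in its first. Define
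$$G(x)=-\log\{1-h\,q(\nu(x),V(z))\}.$$
Every realization satisfies $0\le G\le2h$, and has Lipschitz constant at most $Ch\{(\log n)^C+\bar Kn^{-c}\}=o(1)$. All the resulting models therefore belong to $\mathcal P$.

Let $\bar P_{\theta,\beta}$ be the law under which $X$ has the given distribution and $(\delta,\delta\phi_0Y)$ has conditional law $P_{\nu(X)}$. By Lemma 7, the law of the sample, averaged over $V$, is within $1/n$ of $\bar P_{\theta,\beta}^{\otimes n}$ in total variation. A supremum over $G$ is at least this average, so it suffices to prove the lower bounds for these product laws. Lemma 6 and (S.1) give
$$\mathrm{KL}(\bar P_{\theta,\beta}^{\otimes n},\bar P_{0,0}^{\otimes n})\le n\epsilon_nE\nu(X)^2+Cn\bar K^4\{E\nu(X)^2\}^2\le2n\epsilon_nE\nu(X)^2,\tag{S.14}$$
because $\bar K^4/\epsilon_n=n^{o(1)}$. Note that $n\epsilon_n=Ne^{C_2\ell\log\ell}$.

We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). If each of $M_0\ge2$ laws has divergence at most $\kappa_0$ from a common law, then any rule identifies the true law with average probability at most $(\kappa_0+\log2)/\log M_0$.

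*The slope function.* Put $k=\lceil(\ell n\epsilon_n)^{1/(\alpha+2b)}\rceil$. The Varshamov–Gilbert lemma provides at least $2^{k/8}$ vectors $\iota\in\{0,1\}^k$ with pairwise Hamming distances at least $k/8$. Take $\beta=0$ and
$$\theta_\iota=(2k)^{-b}\sum_{j=1}^k\iota_jv_{k+j}.$$
These parameters satisfy (C.2), and $\|\theta_\iota\|\le k^{1/2-b}\le n^{-c}$. By (S.14), the divergences are at most $Cn\epsilon_nk^{1-\alpha-2b}\le Ck/\ell=o(k)$. So every rule identifies $\iota$ with average probability tending to zero.

Distinct $\theta_\iota$ have squared distance at least $ck^{1-2b}$ in $\mathbb H$, and at least $ck^{1-\alpha-2b}$ in the seminorm $\|\Gamma^{1/2}\cdot\|$. An estimate with error less than half the minimum distance would identify $\iota$. Substituting the value of $k$ proves the first two assertions.

*The vector coefficient.* Take $\theta=0$ and
$$\beta=i\,\ell^{-1}(n\epsilon_n)^{-1/2}e_j,\qquad i=1,\dots,\lceil\ell\rceil.$$
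The divergences in (S.14) are bounded, while the number of hypotheses tends to infinity. The squared separation is $(\ell^2n\epsilon_n)^{-1}\ge e^{-C\ell\log\ell}/N$. Fano's inequality gives the last assertion. ∎
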